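\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Risk}{\mathscr R}
\newcommand{\Lay}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title[Cube-Root Asymptotics for Adversarial Training]{Cube-Root Asymptotics for Adversarial Training: Sharp Rates and a Central Limit Theorem for the Decision Boundary}
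\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately adversarial training locates the optimal robust classifier. The model is binary classification in $\R^p$ with a fixed Euclidean budget, without smoothing and without any restriction on the classifier. If the optimal decision boundary is smooth and non-degenerate, then every empirical minimizer misses it, in Hausdorff distance, by exactly the order $n^{-1/3}$ for $2\le p\le4$. For $p\ge5$ the order is $n^{-2/(p+1)}$, up to a logarithmic factor. For $p\le4$ we also show that the bias of the trained boundary is of smaller order than its fluctuations. Averaging over subsamples then gives a central limit theorem, centered at the population value, for the distance from a test point to the boundary. The proof deforms the sample without creating new attacks, and combines the resulting estimates with a maximum principle.
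\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Adversarial training fits a classifier against an opponent who may move each input by a distance up to $\eps$. Its population target is the adversarial Bayes classifier. For a user of the method, the basic statistical question is how far the trained classifier is from this target.

Most existing theory concerns the optimal \emph{value}. For two classes this value is an optimal transport cost, and on a sample it is computed by a bipartite matching \cite{BCM,PJ}. Jog \cite{Jog} bounded the sample complexity of estimating it. Kim and Kwon \cite{KK} proved central limit theorems (CLTs) for it, after replacing the hard budget by a finite, strictly convex transport cost. For the classifier in that model they obtained convergence along subsequences and a Wasserstein bound on the excess risk. They also showed by an example that, under the hard budget, even the convergence of classifiers can fail.

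Less is known about the classifier under the hard budget. Pruning the sample \cite{YRWC} leads to rules whose risk is consistent \cite{BC}. Morris, Murray and Stinson \cite{MMS} showed that population minimizers, and minimizers of a graph version of the empirical problem, lie within $O(\eps)$ of a regular \emph{ordinary} Bayes classifier. Zhang, Peng and Yang \cite{ZPY} found minimax rates for the adversarial risk in excess of the \emph{ordinary} Bayes risk. In these two works the bounds do not tend to zero when $\eps$ is fixed. We are not aware of an earlier rate for the distance between the trained boundary and the adversarial Bayes boundary in dimension $p\ge2$.

Two effects compete. Moving the whole boundary by $t$ costs $t^2$ in population risk and can gain $\sqrt{t/n}$ on the sample. The two balance at $t=n^{-1/3}$, as in the finite-dimensional cube-root problems of Chernoff \cite{Ch} and Kim and Pollard \cite{KP}. In addition, the classifier can make dents of height $t$ and width $\sqrt t$, which capture single observations when $t=n^{-2/(p+1)}$. Together the dents lower the training risk by at least the order $n^{-2/(p+1)}$. For $p\ge3$ this is far more than the gain $n^{-2/3}$ from the first effect. The usual argument, which compares the trained classifier with the optimal one and uses quadratic growth of the risk, therefore stops at the rate $n^{-1/(p+1)}$.

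We prove that the error is nevertheless just the larger of $n^{-1/3}$ and $n^{-2/(p+1)}$, up to a logarithmic factor when $p\ge5$. The reason is that the gain from the dents hardly depends on where the boundary lies. To exploit this, we compare the trained classifier with a deformed copy of itself, evaluated on a deformed sample that has the same law.

This idea comes from the study of minimal surfaces in a random environment. Dembin, Elboim, Hadas and Peled \cite{DEHP} control such surfaces by shifting the environment, using concentration of the minimal energy, and summing over scales. Dembin, Elboim and Peled \cite{DEP} apply this to Brownian disorder, a model of random-field Ising interfaces. They find the height exponent $(4-m)/3$ for surfaces of dimension $m\le3$; see also \cite{OPW} for $m=1$. Our critical dimension $p=5$ corresponds to their $m=4$. Their proofs rest on an exact identity for a quadratic energy and a shift-invariant disorder. Adversarial training has neither: the energy comes from a hard constraint between pairs of points, the boundary is curved, and the sample is inhomogeneous. We replace the identity by a deformation that preserves the constraint exactly and changes the density in a controlled way. A maximum principle then converts bounds on averages into uniform bounds.

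\subsection{Our contributions}
\begin{itemize}
\item \textbf{Rate of the decision boundary (Theorem \ref{thm:upper}).} For $p\le4$, all empirical minimizers lie within distance $t$ of the optimal boundary, except with probability $Ce^{-cnt^3}$. For $p\ge5$ they lie within $n^{-2/(p+1)}\log^3n$ with high probability.
\item \textbf{Matching lower bounds (Theorem \ref{thm:lower}).} No choice among the empirical minimizers improves on $n^{-1/3}\vee n^{-2/(p+1)}$. This holds for each distribution satisfying our assumption.
\item \textbf{Central limit theorem (Theorem \ref{thm:clt}).} For $p\le4$, the trained boundary is asymptotically unbiased at the scale $n^{-1/3}$. This gives confidence intervals for the robustness radius of the adversarial Bayes classifier at a test point.
\end{itemize}

\subsection{Problem setting}
Let $p\ge2$, and let $\mu$ be a probability measure on $\R^p\times\{1,2\}$ whose class measures $\mu_1,\mu_2$ have positive $C^\infty$ densities $\rho_1,\rho_2$. Let $\mu^n$ be the empirical measure of $n$ independent observations. The budget $\eps>0$ is fixed.

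A classifier is an arbitrary set $A\subset\R^p$, the region labelled $1$. With $B(z,\eps)$ the open Euclidean ball, define the closed sets
\[
U_1(A)=\{z:B(z,\eps)\subset A\},\qquad U_2(A)=\{z:B(z,\eps)\cap A=\emptyset\}.
\]
The labelled points that withstand every attack form the set $O(A)=\bigcup_i U_i(A)\times\{i\}$. The adversarial risk is
\[
\Risk(A;\mu)=1-\mu(O(A)).
\]
We write $\M_n$ for the collection of all minimizers of $\Risk(\cdot\,;\mu^n)$. It is nonempty, since this risk takes finitely many values.

\subsection{Remarks on the model}
The hard-budget model in \cite{KK} uses closed balls and probabilistic classifiers $f:\R^p\to[0,1]$. Almost surely no two observations are at distance exactly $2\eps$, so the minimal empirical risk is the same for open and closed balls. The open-ball risk of $f$ is $\int_0^1\Risk(\{f>t\};\mu^n)\,dt$. Hence almost every superlevel set of an optimal $f$ belongs to $\M_n$, and our bounds apply to these sets. They also apply to any neural network that attains the minimal empirical risk.

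\subsection{Notation}
\begin{itemize}
\item We put $m=p-1$ and $\xi(f)=\int f\,d\xi$. A finite set is identified with its counting measure.
\item For a hypersurface $\Gamma$, we write $dx$ for its area measure and $\Gamma(x,r)=\{x'\in\Gamma:|x'-x|\le r\}$.
\item Positive constants $c,C$ may depend on $\mu$, $\eps$, and the window and test point introduced below. Probabilities of statements about all minimizers are outer probabilities.
\end{itemize}

\section{Main results}

The example in \cite{KK} shows that some regularity is needed. We impose the conditions usual in M-estimation: the population minimizer is unique and smooth, and its Hessian is positive. Given a smooth bounded open set $A^*$ with boundary $\Gamma$ and outer normal $\nu$, let $A_s$ be the nearby set bounded by $\{x+s(x)\nu(x):x\in\Gamma\}$.

\begin{assumption}\label{ass}
There is a nonempty bounded open set $A^*$ with $C^\infty$ boundary $\Gamma$ such that:
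\begin{enumerate}
\item[(A1)] $A^*$ minimizes $\Risk(\cdot\,;\mu)$, and every minimizer $A$ has $U_i(A)=U_i(A^*)$ up to null sets, for $i=1,2$;
\item[(A2)] for some $R>\eps$, the map $(x,t)\mapsto x+t\nu(x)$ is an embedding of $\Gamma\times[-R,R]$;
\item[(A3)] $\frac{d^2}{d\theta^2}\Risk(A_{\theta s};\mu)\big|_{\theta=0}>0$ for every nonzero $s\in C^\infty(\Gamma)$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (A1) is a form of uniqueness up to degeneracy \cite{Fr}. Suppose that $\{\rho_1\ge\rho_2\}$ is nonempty and compact, and that $\nabla(\rho_1-\rho_2)\ne0$ on $\{\rho_1=\rho_2\}$. Then Assumption \ref{ass} holds for all sufficiently small $\eps$; see Appendix \ref{app}. Two Gaussian classes whose Bayes region is an ellipsoid are an example.
\end{remark}

A sample does not determine the classifier far out in the tails. We therefore fix an arbitrary bounded open window $W\supset\Gamma$ and put
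\[
\err(A)=\sup\{\dist(z,\Gamma):z\in W\cap(A\triangle A^*)\},\qquad \sup\emptyset=0.
\]
When $\err(A)$ is small, it equals the Hausdorff distance between $W\cap\partial A$ and $\Gamma$.

\begin{theorem}[Rate of the decision boundary]\label{thm:upper}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $2\le p\le4$, then for all $n\ge1$ and $0<t\le1$,
\[
\PP\Big(\sup_{A\in\M_n}\err(A)>t\Big)\le Ce^{-cnt^3}.
\]
\item[(ii)] If $p\ge5$, then for all $n\ge2$,
\[
\PP\Big(\sup_{A\in\M_n}\err(A)>n^{-2/(p+1)}\log^3n\Big)\le Ce^{-c\log^2n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Section \ref{sec:upper}. \end{proof}

\begin{theorem}[Sharpness]\label{thm:lower}
Let Assumption \ref{ass} hold. For every $p\ge2$,
\[
\lim_{a\downarrow0}\ \limsup_{n\to\infty}\ \PP\Big(\inf_{A\in\M_n}\err(A)<a\big(n^{-1/3}\vee n^{-2/(p+1)}\big)\Big)=0.
\]
\end{theorem}
\begin{proof} See Section \ref{sec:lower}. \end{proof}

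We turn to inference. For a test point $z_0\notin\Gamma$, the number $r^*=\dist(z_0,\Gamma)$ is the size of attack that the optimal classifier tolerates at $z_0$. Call $z_0$ \emph{regular} if it has a nearest point $x_0\in\Gamma$ such that
\begin{equation}\label{eq:regular}
|x-z_0|\ge r^*+c|x-x_0|^2\quad\text{for all }x\in\Gamma.
\end{equation}
This holds off the cut locus of $\Gamma$, hence for almost every $z_0$. Put $\rad(A,z)=\dist(z,\partial A)\wedge\bar r$. The fixed cap $\bar r>r^*$ only serves to make moments finite.

\begin{theorem}[CLT for the robustness radius]\label{thm:clt}
Let $2\le p\le4$, let Assumption \ref{ass} hold, and let $z_0$ be regular. Choose $A_n\in\M_n$ by any rule for which $\hat r=\rad(A_n,z_0)$ is measurable. There is $\gamma=\gamma(p)>0$ such that, for large $n$,
\begin{equation}\label{eq:biasvar}
|\E\hat r-r^*|\le Cn^{-1/3-\gamma},\qquad cn^{-2/3}\le\Var\hat r\le Cn^{-2/3}.
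\end{equation}
Apply the rule to $k$ disjoint samples of size $n$, and let $\hat m$ and $\hat\sigma^2$ be the mean and the sample variance of the $k$ radii. If $k\to\infty$ and $k\le n^\gamma$, then
\[
\sqrt k\,(\hat m-r^*)/\hat\sigma\overset{d}{\longrightarrow}\mathcal N(0,1).
\]
\end{theorem}
\begin{proof} See Section \ref{sec:clt}. \end{proof}

Thus the usual Student interval is asymptotically valid, and no density or curvature has to be estimated. The error of $\hat m$ has order $k^{-1/6}(kn)^{-1/3}$, which is smaller than the error from training once on all $kn$ observations. Banerjee, Durot and Sen \cite{BDS} found this effect of averaging for isotonic estimators. Here the work lies in proving \eqref{eq:biasvar}.

\section{Preliminaries}

Assumption \ref{ass} is in force from now on, except in the appendix.

\subsection{Normal coordinates and the second variation}
Let $s\in C^\infty(\Gamma)$ have small $C^2$ norm, and put $X_s(x)=x+s(x)\nu(x)$. Let $\nu_s$, $S_s$ and $J_s$ be the outer normal, the shape operator and the area factor of $\partial A_s$ at $X_s(x)$. Let $b_s$ be the signed distance to $\partial A_s$, negative inside. We omit the index $s$ when $s=0$.

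The map $(x,t)\mapsto X_s+t\nu_s$ is a $C^1$-small perturbation of the embedding in (A2). It is therefore an embedding, and $b_s(X_s+t\nu_s)=t$ for $|t|\le R$. Also $|b_s-b|\le\|s\|_\infty$. Define
\[
P_1^s(x,y)=X_s(x)+(y-\eps)\nu_s(x),\qquad P_2^s(x,y)=X_s(x)+(y+\eps)\nu_s(x).
\]
We write $(x,y,i)$ for the labelled point $(P_i(x,y),i)$, and call $x$ its \emph{foot} and $y$ its \emph{height}. The \emph{layer} $\Lay_r$ consists of the points $(x,y,i)$ with $|y|\le r$. Fix $0<r_0\le\frac14\min\{\eps,R-\eps\}$ with $\mu(\Lay_{r_0})\le\frac12$. Within $\Lay_{r_0}$, the set $O^*=O(A^*)$ consists of the class-1 points with $y\le0$ and the class-2 points with $y\ge0$.

Two points of different classes \emph{conflict} if their distance is less than $2\eps$. Thus $P_1^s(x,y)$ and $P_2^s(x',y')$ conflict exactly when $y-y'>D_s(x,y,x',y')$, where
\[
D_s(x,y,x',y')=|P_2^s(x',y')-P_1^s(x,y)|-(2\eps+y'-y).
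\]

\begin{lemma}\label{lem:D}
For $|y|,|y'|\le r_0$ and $d=|x-x'|$,
\begin{gather*}
cd^2\le D_s\le Cd^2,\qquad |\partial_yD_s|+|\partial_{y'}D_s|\le Cd^2,\\
|D_s-D|\le C\|s\|_{C^2}\,d^2,\qquad |\nabla_xD|+|\nabla_{x'}D|\le Cd.
\end{gather*}
\end{lemma}

\begin{proof}
Write $X,N$ for $X_s(x),\nu_s(x)$, and $X',N'$ for their values at $x'$. For $z=X+tN$ and $z'=X'+t'N'$,
\begin{equation}\label{eq:identity}
|z'-z|^2-(t'-t)^2=|X'-X|^2+2(X'-X)\cdot(t'N'-tN)+tt'|N'-N|^2.
\end{equation}
Call this quantity $Q(t,t')$. By Taylor's formula, each of $|X'-X|^2$, $(X'-X)\cdot N$, $(X'-X)\cdot N'$ and $|N'-N|^2$ is $O(d^2)$, and differs from its value at $s=0$ by $O(\|s\|_{C^2}d^2)$.

The function $Q$ is affine in each variable. It is nonnegative on $[-R,R]^2$, because $b_s$ is $1$-Lipschitz. Hence $Q(t,t')\ge(1-|t|/R)(1-|t'|/R)|X'-X|^2$. Finally,
\[
D_s=\sqrt{(t'-t)^2+Q}-(t'-t)\quad\text{with }t=y-\eps,\ t'=y'+\eps.
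\]
This gives the first three assertions. The last holds because $D$ is smooth and nonnegative and vanishes when $x=x'$.
\end{proof}

In the coordinates $P_i^s$, the measure $\mu_i$ has density
\[
q_i^s(x,y)=\rho_i(P_i^s(x,y))\,\det\big(I+(y+(-1)^i\eps)S_s(x)\big)\,J_s(x).
\]
This is a smooth function of $x$, $y$ and $(s,\nabla s,\nabla^2s)(x)$. Hence
\begin{equation}\label{eq:qs}
q_i^s(x,y)=q_i(x,y)+M_is(x)+O\big(\|s\|_{C^2}|y|+\|s\|_{C^2}^2\big),
\end{equation}
where $M_i$ is a linear second-order operator with smooth coefficients. Parallel surfaces move with the same normal velocity, so
\begin{equation}\label{eq:first}
\frac{d}{d\theta}\Risk(A_{s+\theta\varphi};\mu)\Big|_{\theta=0}=\int_\Gamma(q_2^s-q_1^s)(x,0)\,\varphi\,\nu\cdot\nu_s\,dx.
\end{equation}
By minimality, $q_1(x,0)=q_2(x,0)=:q(x)$. This is the necessary condition of \cite{GTM}. It follows from \eqref{eq:qs} and \eqref{eq:first} that
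\begin{equation}\label{eq:excess}
\Risk(A_s;\mu)-\Risk(A^*;\mu)\le C\|s\|_{C^2}\|s\|_{L^1}.
\end{equation}

Differentiating \eqref{eq:first} shows that $L=M_2-M_1$ is the Hessian of the risk, so $L$ is symmetric. The linearization of $S_s$ has principal part $-\nabla^2s$. Therefore
\begin{equation}\label{eq:L}
Ls=-\operatorname{div}\big(2\eps q\,(I-\eps^2S^2)^{-1}\nabla s\big)+\beta s,\qquad \beta=L1=\partial_y(q_2-q_1)(\cdot,0).
\end{equation}
The operator $L$ is elliptic by (A2), and positive and invertible by (A3).

\subsection{Free sets and profiles}
A set of labelled points is \emph{free} if no two of its points conflict. Each $O(A)$ is free. Conversely, a free set lies in $O(A)$ when $A$ is the union of the $\eps$-balls around its class-1 points. So $A$ minimizes the risk on a finite configuration $\omega$ exactly when $I(A):=\omega\cap O(A)$ is a largest free subset of $\omega$, as in \cite{BCM,YRWC}. For $r\le r_0$ put
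\[
V_r(\omega)=\max\{|I|:I\subset\omega\cap\Lay_r\text{ free}\}-|\omega\cap\Lay_r\cap O^*|.
\]
Adding a point changes $V_r$ by at most one. Since $b$ is $1$-Lipschitz,
\begin{equation}\label{eq:outside}
\text{no point of }O^*\setminus\Lay_r\text{ conflicts with a point of }O^*\cup\Lay_r.
\end{equation}
In particular, $V_r$ is nondecreasing in $r$.

Let $I$ be a largest free subset of $\omega\cap\Lay_{r_0}$. Its \emph{width} is the least $r$ such that $I$ agrees with $\omega\cap O^*$ on $\Lay_{r_0}\setminus\Lay_r$. If the width is at most $H$, then \eqref{eq:outside} shows that $I\cap\Lay_H$ is a largest free subset of $\omega\cap\Lay_H$, and that $V_H=V_{r_0}$.

Throughout, $H$ and $\eta$ are smaller than a suitable constant, and $\sqrt H\le\eta$.

\begin{lemma}\label{lem:profile}
Each largest free subset $I$ of $\omega\cap\Lay_H$ determines $C\sqrt H$-Lipschitz functions $u\le v$ from $\Gamma$ to $[-H,H]$ with
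\begin{equation}\label{eq:feasible}
u(x)-v(x')\le D(x,u(x),x',v(x'))\quad\text{for all }x,x'\in\Gamma.
\end{equation}
The set $I$ consists of the points of $\omega\cap\Lay_H$ of class 1 with $y\le u(x)$ and those of class 2 with $y\ge v(x)$.
\end{lemma}

\begin{proof}
Let $O_2$ be the set of class-2 points of $\Lay_H$ that conflict with no point of $I$. Let $O_1$ be the set of class-1 points of $\Lay_H$ that conflict with no point of $O_2$. Both sets are closed. Their union is free and contains $I$, so $I=\omega\cap(O_1\cup O_2)$. Moreover, $O_1$ contains all class-1 points of height $-H$.

Conflicting points of $\Lay_H$ have feet within distance $C\sqrt H$. By Lemma \ref{lem:D}, if $(x,y,1)\in\Lay_H$ conflicts with a point of $\Lay_H$, then so does every $(\tilde x,\tilde y,1)\in\Lay_H$ with $\tilde y\ge y+C\sqrt H|\tilde x-x|$, and with the same point. Hence $O_1$ is the subgraph of a $C\sqrt H$-Lipschitz function $u$. In the same way, $O_2$ is the epigraph of such a function $v$. Freeness gives \eqref{eq:feasible}, and taking $x=x'$ gives $u\le v$.
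\end{proof}

We call such a pair $(u,v)$ an \emph{$H$-profile} of $\omega$. There are finitely many. For each of them,
\begin{equation}\label{eq:g}
V_H(\omega)=\omega(g),\qquad g(x,y,i)=\begin{cases}\one_{y\le u(x)}-\one_{y\le0},&i=1,\\ \one_{y\ge v(x)}-\one_{y\ge0},&i=2.\end{cases}
\end{equation}

\subsection{Poisson samples and cell counts}\label{sec:poisson}
The \emph{Poisson sample} is the Poisson process with intensity $n\mu$. We use three standard facts.
\begin{enumerate}
\item[(P1)] An event determined by the points in $\Lay_{r_0}$ is at most $C$ times as likely for the i.i.d.\ sample as for the Poisson sample. Indeed, with $a=\mu(\Lay_{r_0})\le\frac12$, the likelihood ratio at a configuration of $j$ points is $\PP(\mathrm{Poi}(n-na)=n-j)/\PP(\mathrm{Poi}(n)=n)\le C$.
\item[(P2)] The restrictions of the two samples to $\Lay_H$ are within total variation distance $\mu(\Lay_H)\le CH$. This follows from $d_{TV}(\mathrm{Bin}(n,a),\mathrm{Poi}(na))\le a$; see \cite{BH}.
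\item[(P3)] Let $F$ be a functional of a Poisson process of total intensity at most $N$, and suppose that adding a point changes $F$ by at most one. Then $\Var F\le N$, and $\PP(|F-\E F|>t)\le2e^{-t^2/(4N)}$ for $0\le t\le N$; see \cite{Wu}.
\end{enumerate}

Partition $\Gamma$ into sets of diameter at most $\eta\sqrt H$ and area at least $c(\eta\sqrt H)^m$. Partition $[-2H,2H]$ into intervals of length between $\eta H/2$ and $\eta H$. Products of these, taken for each class, divide $\Lay_{2H}$ into \emph{cells}. The cells over one piece of $\Gamma$ form a \emph{column}. Let $G(H,\eta)$ be the event that $|\omega(\mathsf c)-n\mu(\mathsf c)|\le\eta n\mu(\mathsf c)$ for every cell $\mathsf c$. For either sample, Chernoff's inequality gives
\begin{equation}\label{eq:G}
\PP(G(H,\eta)^c)\le CH^{-2p}\exp\big(-cn\eta^{p+2}H^{(p+1)/2}\big).
\end{equation}

Let $F$ be a function on $\Lay_{2H}$ with $|F|\le1$, supported over $\Gamma(x_0,\ell)$ for some $\ell\ge\sqrt H$. Suppose that, in each column, $F$ oscillates by at most $\eta'$ on all but $C$ cells. Summing over cells shows that, on $G(H,\eta)$,
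\begin{equation}\label{eq:count}
|\omega(F)-n\mu(F)|\le C(\eta+\eta')\,n\ell^mH.
\end{equation}
This applies with $\eta'=0$ to the indicator of a region between two $C\sqrt H$-Lipschitz graphs. The function $F$ may depend on $\omega$.

\section{Proofs}

\subsection{Localization}

\begin{lemma}\label{lem:consistent}
For every window and every $t>0$, we have $\PP(\sup_{\M_n}\err>t)\le C_te^{-c_tn}$.
\end{lemma}

\begin{proof}
Let probability measures $\xi^j$ converge weakly to $\mu$, and let $A_j$ minimize $\Risk(\cdot\,;\xi^j)$. We claim that $\err(A_j)\to0$. Along a subsequence, the closed sets $U_i(A_j)$ converge in the Kuratowski sense to closed sets $U_i$, which are at distance at least $2\eps$ from each other. By tightness and the portmanteau theorem,
\[
\mu_1(U_1)+\mu_2(U_2)\ge\limsup_j\xi^j(O(A_j))\ge\lim_j\xi^j(O^*)=\mu(O^*).
\]
The pair $(U_1,U_2)$ is free, so (A1) gives $U_i=U_i(A^*)$ up to null sets. Since $U_i(A^*)$ is the closure of its interior, $U_i\supset U_i(A^*)$.

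For $0<t<\eps$, every point with $b\le-t$ is within $\eps-t$ of $U_1(A^*)$. Hence $W\cap\{b\le-t\}\subset A_j$ for large $j$. Likewise $W\cap\{b\ge t\}$ is eventually disjoint from $A_j$. This proves the claim.

Consequently, all minimizers have error at most $t$ when the input measure lies in a suitable weak neighbourhood of $\mu$. We may take this neighbourhood to be defined by finitely many bounded continuous functions. Hoeffding's inequality finishes the proof.
\end{proof}

By this lemma, the errors measured in two windows coincide except with exponentially small probability. We may therefore assume that $W\supset\{|b|<6\eps\}$.

\begin{lemma}\label{lem:local}
Let $A$ be a minimizer for a configuration $\omega$, and let $\err(A)\le t\le r\le r_0$.
\begin{enumerate}
\item[(i)] $I(A)\cap\Lay_r$ is a largest free subset of $\omega\cap\Lay_r$. Replacing it by any other such subset gives a largest free subset of $\omega$. The width of $I(A)\cap\Lay_{r_0}$ is at most $t$, and $V_t=V_{r_0}$.
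\item[(ii)] Suppose that this width is at most $H$ and that $G(H,\eta)$ occurs. Let $(u,v)$ be the profile of $I(A)\cap\Lay_H$. Then, for $|y|\le r_0$, the point $x+y\nu(x)$ lies in $A$ if $y<u(x)-C\eta H$, and lies outside $A$ if $y>v(x)+C\eta H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $B(z,\eps)\subset W$. If $b(z)<-\eps-t$, this ball lies in $A$. If $b(z)>-\eps+t$, it contains a point with $b>t$, which is not in $A$. Class 2 is symmetric. Hence
\begin{equation}\label{eq:agree}
O(A)\text{ and }O^*\text{ agree at all points outside }\Lay_t\text{ whose $\eps$-ball lies in }W.
\end{equation}
Points with $|b|\ge5\eps$ are too far away to conflict with $\Lay_{r_0}$. So, by \eqref{eq:outside}, no point of $I(A)\setminus\Lay_r$ conflicts with a point of $\Lay_r$. The assertions follow.

(ii) All cells are occupied. Hence $I(A)$ contains a point $(x',y',1)$ with $|x'-x|\le\eta\sqrt H$ and $|y'-u(x)|\le C'\eta H$. By \eqref{eq:identity}, its squared distance to $x+y\nu(x)$ is at most $(\eps+y-y')^2+C'\eta^2H$. This is less than $\eps^2$ if $-r_0\le y<u(x)-C\eta H$ and $C$ is large. So $x+y\nu(x)\in A$. The other assertion is symmetric.
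\end{proof}

\subsection{Deformation of the sample}
Put $\ell_0=1+\operatorname{diam}\Gamma$. An \emph{$\ell$-bump} is a smooth function $\varphi$, supported in some $\Gamma(x_0,\ell)$, with $\|\nabla^j\varphi\|_\infty\le\ell^{-j}$ for $0\le j\le3$. Fix such a function, and let
\begin{equation}\label{eq:range}
K_0\sqrt H\le\ell\le\ell_0,\qquad 0<\tau\le H,\qquad s=\tau\varphi,\qquad \kappa=\tau/\ell^2.
\end{equation}
Then $\|s\|_{C^2}\le C\kappa\le CK_0^{-2}$.

We move the layer to the surface $\partial A_s$. This alone could create conflicts, so we also contract the heights slightly. Put $\Gamma'=\Gamma(x_0,4\ell)$ and
\[
\chi(x)=1\wedge\big(3-|x-x_0|/\ell\big)_+,\qquad \sigma=\Lambda\kappa,\qquad \delta=\Lambda'\kappa H^2/\ell^2.
\]
The constants $\Lambda$, $\Lambda'$ and $K_0$ are chosen large, in this order. In particular, $\sigma\le\frac12$ and $\delta\le\kappa H$. Define
\[
y_1(x,y)=(1-\sigma\chi(x)^2)y-\delta\one_{\Gamma'}(x),\qquad y_2(x,y)=(1-\sigma\chi(x)^2)y,
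\]
and let $T$ send $(x,y,i)\in\Lay_H$ to the labelled point $(P_i^s(x,y_i(x,y)),i)$.

For functions $u,v$ bounded by $H$, put $\tilde u(x)=y_1(x,u(x))$ and $\tilde v(x)=y_2(x,v(x))$. Let $O^s[u,v]$ consist of the class-1 points on or inside the surface $\{P_1^s(x,\tilde u(x))\}$ and the class-2 points on or outside the surface $\{P_2^s(x,\tilde v(x))\}$. Precisely, it is given by $y\le\tilde u$ and $y\ge\tilde v$ in the coordinates $P_i^s$ for $|y|\le r_0$, and it equals $O(A_s)$ elsewhere. It agrees with $O^*$ outside $\Lay_{3H}$.

\begin{lemma}\label{lem:free}
If $u,v:\Gamma\to[-H,H]$ satisfy \eqref{eq:feasible}, then $O^s[u,v]$ is free.
\end{lemma}

\begin{proof}
Suppose that two of its points conflict. They have the form $P_1^s(x,y)$ and $P_2^s(x',y')$ with $\tilde v(x')\le y'<y\le\tilde u(x)$. By Lemma \ref{lem:D}, $d=|x-x'|\le C\sqrt H\le\ell$, and $y-y'-D_s$ is increasing in $y$ and decreasing in $y'$. So we may take $y=\tilde u(x)$ and $y'=\tilde v(x')$. If $x\notin\Gamma'$, neither point has moved, which contradicts \eqref{eq:feasible}.

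Let $x\in\Gamma'$, and write $D^0=D(x,u(x),x',v(x'))\ge cd^2$. If $\chi(x)<1$, then $x$ and $x'$ lie outside the support of $s$, so $D_s=D$. Lemma \ref{lem:D} therefore gives
\[
D_s(x,\tilde u(x),x',\tilde v(x'))\ge D^0-C\kappa\chi(x)^2d^2-C(\sigma H+\delta)H.
\]
On the other hand, by \eqref{eq:feasible} and Young's inequality,
\begin{align*}
\tilde u(x)-\tilde v(x')&=(1-\sigma\chi(x)^2)\big(u(x)-v(x')\big)+\sigma\big(\chi(x')^2-\chi(x)^2\big)v(x')-\delta\\
&\le D^0-c\sigma\chi(x)^2d^2+\sigma H\big(2\chi(x)d/\ell+d^2/\ell^2\big)-\delta\\
&\le D^0-\tfrac c2\sigma\chi(x)^2d^2+C\sigma H^2/\ell^2-\delta.
\end{align*}
Here $c$ and $C$ do not depend on $\Lambda$ or $\Lambda'$. If $\Lambda$ and then $\Lambda'$ are large, the two displays show that the points do not conflict.
\end{proof}

The next proposition is the main estimate. It says that a profile nearly solves $Lw=0$ in the weak sense. Let
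\[
\Omega=G(H,\eta)\cap\{V_H=V_{r_0}\}.
\]

\begin{proposition}\label{prop:key}
Let $\omega$ be the Poisson sample, and assume \eqref{eq:range}. Let $w$ be either component of a measurably chosen $H$-profile $(u,v)$. Put
\[
Z=\ell^{2-m}\int_\Gamma w\,L\varphi\,dx,\qquad \Delta=\tau+H^2/\ell^2+\eta H.
\]
Then
\begin{align}
\PP(\Omega\cap\{|Z|>C\Delta\})&\le C\exp\big(-cn\ell^{m-4}\tau^4/H\big),\label{eq:keytail}\\
|\E Z|&\le C\Delta+C\tau^{-1}\ell^{-m}\,\PP(\Omega^c)^{1/2}.\label{eq:keymean}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: a second sample.} The pullback of $\mu$ under $T$ has density $\tilde q_i(x,y)=(1-\sigma\chi(x)^2)\,q_i^s(x,y_i(x,y))$. It equals $q_i$ for $x\notin\Gamma'$. By \eqref{eq:qs}, on $\Lay_H$,
\begin{equation}\label{eq:pull}
\tilde q_i-q_i=a_i(x)+O\big(\kappa(H+\kappa)\big),\qquad a_i=M_is-\sigma\chi^2q.
\end{equation}
We have $a_2-a_1=Ls$ and $|a_i|\le C\kappa$, and $a_i$ is $C\kappa/\ell$-Lipschitz. Since $\chi=1$ on the support of $s$ and $\Lambda$ is large, also $a_i\le0$.

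Delete each point of $\omega\cap\Lay_H$ independently with probability $f=(1-\tilde q_i/q_i)_+$, and add an independent Poisson process of intensity $n(\tilde q_i-q_i)_+$. The result $\tilde\omega$ is a Poisson process on $\Lay_H$ with intensity $n\tilde q_i$.

Let $\mathcal Z$ be the part of $\Lay_{3H}$ with feet in $\Gamma'$, so that $\mu(\mathcal Z)\le C\ell^mH$. The map $T$ is injective and fixes $\Lay_H\setminus\mathcal Z$. It sends $\Lay_H\cap\mathcal Z$ into $\mathcal Z$, because $P_i^s$ is injective and equals $P_i$ over $\Gamma\setminus\Gamma'$. Define $\omega'$ to be $\omega$ outside $\mathcal Z$, to be $T\tilde\omega$ on $T(\Lay_H\cap\mathcal Z)$, and to be a fresh Poisson sample on the rest of $\mathcal Z$. Then $\omega'$ is a Poisson sample. Given their common part outside $\mathcal Z$, the samples $\omega$ and $\omega'$ have the same law.

\emph{Step 2: comparison.} Use $O^s[u,v]$ as a competitor for $\omega'$. By Lemma \ref{lem:free},
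\[
V_{3H}(\omega')\ge\omega'(O^s[u,v])-\omega'(O^*)=\tilde\omega(g)+Y,
\]
where $Y=\omega'(O^s[0,0])-\omega'(O^*)$ and $g$ is given by \eqref{eq:g}. On $\Omega$ we have $V_{3H}(\omega)=\omega(g)$. Thus, on $\Omega$,
\begin{equation}\label{eq:compare}
V_{3H}(\omega')-V_{3H}(\omega)\ge Y+\tilde\omega(g)-\omega(g).
\end{equation}

\emph{Step 3: the means.} By \eqref{eq:excess},
\[
\E Y\ge-Cn\ell^m(\kappa\tau+\delta)\ge-Cn\ell^m\kappa\Delta.
\]
Next,
\[
\E[\tilde\omega(g)-\omega(g)\mid\omega]=n\sum_i\iint g\,(\tilde q_i-q_i)\,dx\,dy-\big(\omega(gf)-n\mu(gf)\big).
\]
By \eqref{eq:pull}, $f\le C\kappa$, and $f$ oscillates by at most $C\kappa(\eta+\kappa)$ on the part of a cell inside $\Lay_H$. On $\Omega$, \eqref{eq:count} therefore bounds the last bracket by $Cn\ell^mH\kappa(\eta+\kappa)$ in absolute value. Up to an error of the same size, the first term is $n\int(a_1u-a_2v)\,dx$. Moreover,
\[
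a_1u-a_2v=-vLs-a_1(v-u)=-uLs-a_2(v-u)\ge-wLs.
\]
Since $H\kappa\le\tau$ and $\int wLs\,dx=\ell^m\kappa Z$, we obtain on $\Omega$
\[
\E[\tilde\omega(g)-\omega(g)\mid\omega]\ge-n\ell^m\kappa\,(Z+C\Delta).
\]

\emph{Step 4: the fluctuations.} Put
\[
\Xi=\big(V_{3H}(\omega')-V_{3H}(\omega)\big)-(Y-\E Y)-\big(\tilde\omega(g)-\E[\tilde\omega(g)\mid\omega]\big).
\]
By \eqref{eq:compare} and Step 3,
\begin{equation}\label{eq:Xi}
-Z\le C\Delta+\frac{\Xi}{n\ell^m\kappa}\quad\text{on }\Omega.
\end{equation}
Each of the three terms of $\Xi$ is centered and has variance at most $Cn$.

For the tails, apply (P3) with $N=Cn\ell^mH$, conditionally on the points outside $\mathcal Z$. This controls $V_{3H}(\omega)$ and $V_{3H}(\omega')$, which have the same conditional mean. It also controls $Y$, which depends only on $\omega'\cap\mathcal Z$. Given $\omega\in\Omega$, the third term is a sum of at most $N$ independent centered variables bounded by one, plus a centered Poisson integral of intensity at most $N$. Hoeffding's inequality and (P3) apply to it. Taking the deviation $n\ell^m\kappa\tau\le N$, we get
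\[
\PP\big(\Omega\cap\{\Xi>n\ell^m\kappa\tau\}\big)\le C\exp\big(-cn\ell^m\kappa^2\tau^2/H\big).
\]
With \eqref{eq:Xi}, this is \eqref{eq:keytail} for $-Z$.

Further, $\E[\Xi\one_\Omega]=-\E[\Xi\one_{\Omega^c}]\le C(n\PP(\Omega^c))^{1/2}$, and $|Z|\le CH$ always. Taking expectations in \eqref{eq:Xi} gives \eqref{eq:keymean} for $-\E Z$. Replacing $\varphi$ by $-\varphi$ gives the other sign in both estimates.
\end{proof}

\subsection{Local averages}
Let $\ell_j=2^{-j}\ell_0$.

\begin{lemma}\label{lem:kernel}
There are integral operators $\Pi_j$ on $\Gamma$, for $j\ge0$, with the following properties.
\begin{enumerate}
\item[(i)] The kernel $\Pi_j(x,\cdot)$ is supported in $\Gamma(x,\ell_j)$. Also $\|\Pi_j1-1\|_\infty\le C\ell_j^2$ and $\|\Pi_jw\|_\infty+\ell_j\|\nabla\Pi_jw\|_\infty\le C\|w\|_\infty$.
\item[(ii)] Put $\Pi_{-1}=0$. For each $j\ge0$ and $x\in\Gamma$ there is an $\ell_j$-bump $\varphi$ such that $(\Pi_j-\Pi_{j-1})w(x)=C\ell_j^{2-m}\int wL\varphi$ for all bounded $w$.
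\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard finite propagation argument \cite{CGT}. Let $\phi$ be a real even Schwartz function whose Fourier transform is supported in a small interval about $0$. The kernel of $\cos(t\sqrt L)$ is supported within distance $C|t|$ of the diagonal. By Fourier inversion, the kernel of $\phi(\ell\sqrt L)$ is supported within distance $\ell$ of it. Its derivatives of total order $j$ are $O(\ell^{-m-j})$ for $\ell\le\ell_0$. This follows from the spectral theorem and the elliptic estimate $\|\nabla^jf\|_\infty\le C\ell^{-j-m/2}\|(1+\ell^2L)^Nf\|_{L^2}$, with $N$ large, applied in both variables.

Take $\phi(0)=1$ and $\Pi_j=\phi(\ell_j\sqrt L)$. By the Paley--Wiener theorem, $\phi_1(\lambda)=(\phi(\lambda)-\phi(2\lambda))/\lambda^2$ is a function of the same kind. For $j\ge1$,
\[
\Pi_j-\Pi_{j-1}=\ell_j^2\,\phi_1(\ell_j\sqrt L)\,L,
\]
which gives (ii). For $j=0$, take a multiple of $L^{-1}\Pi_0(x,\cdot)$. The last display also gives $(\Pi_j-\Pi_{j-1})1=O(\ell_j^2)$. Since $\Pi_j1\to1$ in $L^2$, the bound on $\Pi_j1-1$ follows by summation.
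\end{proof}

\begin{corollary}\label{cor:avg}
Let $\omega$ be the Poisson sample, $\ell_j\ge K_0\sqrt H$ and $0<\theta_j\le1$. On $\Omega$, outside an event of probability at most
\[
\pi_j=C(\theta_j\ell_j)^{-m}\exp\big(-cnH^3\theta_j^4\ell_j^{m-4}\big),
\]
both components $w$ of every $H$-profile satisfy
\[
\|(\Pi_j-\Pi_{j-1})w\|_\infty\le CH\big(\theta_j+H/\ell_j^2+\eta\big).
\]
\end{corollary}

\begin{proof}
The function $(\Pi_j-\Pi_{j-1})w$ is $CH/\ell_j$-Lipschitz, so it suffices to bound it on a $\theta_j\ell_j$-net. At each point of the net apply \eqref{eq:keytail} with $\tau=\theta_jH$, choosing the profile for which $|Z|$ is largest.
\end{proof}

\subsection{A maximum principle}
We now pass from averages to values. The arguments of this subsection are deterministic on $G(H,\eta)$. They express that $v$ is approximately subharmonic and $u$ approximately superharmonic. The first lemma adapts Hopf's barrier argument.

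\begin{lemma}\label{lem:barrier}
There are an integer $\alpha=\alpha(p)\ge4$ and a constant $K_1$ with the following property. Let $K\ge K_1$ and $\eta\le K^{-\alpha}$, suppose that $G(H,\eta)$ occurs, and let $(u,v)$ be an $H$-profile. If $|a|\le H$ and
\[
v\le a\ \text{ on }\Gamma(x_1,K^3\sqrt H),\qquad v(x_1)\le a-K^{-3}H,
\]
then $v\le a-K^{-\alpha}H$ on $\Gamma(x_1,2K\sqrt H)$.
\end{lemma}

\begin{proof}
In this proof the exponents $C$, $C_1$ and $C_2$ of $K$ depend only on $p$.

Choose a chart centered at $x_1$ in which the quadratic Taylor polynomial of $D(\cdot,0,\cdot,0)$ is $\frac12|\xi-\xi'|^2$. This is possible by Lemma \ref{lem:D}. Measure $\xi$ in units of $\sqrt H$, and measure heights, $a$ and $D$ in units of $H$. We work in $\{|\xi|\le4K^2\}$, which lies in $\Gamma(x_1,K^3\sqrt H)$. There $u$ and $v$ are $C$-Lipschitz. Since $\sqrt H\le\eta$,
\[
\big|D-\tfrac12|\xi-\xi'|^2\big|\le\epsilon:=K^C\eta.
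\]
Both classes have intensity $\lambda(1+O(\epsilon))$ with the same $\lambda\asymp nH^{1+m/2}$, because $q_1(x_1,0)=q_2(x_1,0)$.

The function $F(\xi)=(K^{-8}+|\xi|^2)^{-m}$ has $C^2$ norm at most $K^C$. Its Laplacian is
\[
2m\,(K^{-8}+|\xi|^2)^{-m-2}\big((m+2)|\xi|^2-mK^{-8}\big),
\]
which is at least $K^{-C}$ on the annulus $\mathcal A=\{K^{-4}\le|\xi|\le K^2\}$. Put
\[
\psi=a+K^{-C_1}\big((K^{-8}+K^4)^{-m}-F\big).
\]
For $C_1$ and then $C_2$ large, we have $\|\psi-a\|_{C^2}\le K^{-3}/2$ and
\begin{equation}\label{eq:barrier}
\det(I+\nabla^2\psi)\le1-K^{-C_2}\ \text{on }\mathcal A,\qquad \psi\le a-K^{-C_2}\ \text{for }|\xi|\le K^2/2.
\end{equation}
For $|\xi|\ge K^2$ we have $v\le a\le\psi$. For $|\xi|\le K^{-4}$ the Lipschitz bound gives $v\le a-K^{-3}/2\le\psi$. So $\{v>\psi\}\subset\mathcal A$. Also $\psi\ge v(0)\ge-1$.

Let $\psi_1(\xi)=\min_{\xi'}\{\psi(\xi')+\frac12|\xi-\xi'|^2\}$, a $1$-Lipschitz function. The map $\Psi=\mathrm{id}+\nabla\psi$ is a diffeomorphism of $\R^m$ that moves points by less than one, and $\psi_1\circ\Psi=\psi+\frac12|\nabla\psi|^2$. By \eqref{eq:feasible}, $(u-\psi_1)\circ\Psi\le v-\psi+\epsilon$. Changing variables and using \eqref{eq:barrier}, we get
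\begin{equation}\label{eq:loss}
\int_{|\xi|\le3K^2}(u-\psi_1)_+\le(1-K^{-C_2})\int(v-\psi)_++K^C\eta.
\end{equation}

Now modify the free set that defines the profile. Add the class-2 points of $\omega$ with $\psi\le y<v$. Remove the class-1 points with $|\xi|\le2K^2$ and $y>\psi_1-\epsilon$. Conflicting points of $\Lay_H$ have feet at bounded distance in these units, so the definition of $\psi_1$ shows that the new set is free. By maximality, at least as many points were removed as added. Counting both by cells, as in \eqref{eq:count}, gives
\[
\int(v-\psi)_+\le\int_{|\xi|\le3K^2}(u-\psi_1)_++K^C\eta.
\]
Together with \eqref{eq:loss}, this yields $\int(v-\psi)_+\le K^C\eta$. As $v-\psi$ is $C$-Lipschitz, $v\le\psi+(K^C\eta)^{1/p}$. If $\alpha$ is large, the second part of \eqref{eq:barrier} completes the proof.
\end{proof}

\begin{proposition}\label{prop:max}
Let $K$, $\eta$ and $(u,v)$ be as in Lemma \ref{lem:barrier}, with $K_1$ large, and let $\ell_J\le2K\sqrt H$. For every $x_0\in\Gamma$, with $\Gamma_1=\Gamma(x_0,K^{\alpha+4}\sqrt H)$,
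\[
\inf_{\Gamma_1}\Pi_Ju-K^{-2}H\le u(x_0)\le v(x_0)\le\sup_{\Gamma_1}\Pi_Jv+K^{-2}H.
\]
\end{proposition}

\begin{proof}
Let $\bar a$ be the right-hand side. Suppose that $x\in\Gamma_1$, that $\bar a<a\le H$, and that $v\le a$ on $\Gamma(x,2K^3\sqrt H)$. By Lemma \ref{lem:kernel},
\[
\Pi_J(a-v)(x)\ge K^{-2}H-CH\ell_J^2\ge K^{-2}H/2.
\]
The kernel has bounded $L^1$ norm, and $a-v\ge0$ on its support. So some $x_1\in\Gamma(x,\ell_J)$ satisfies $a-v(x_1)\ge K^{-3}H$. Lemma \ref{lem:barrier} now gives $v(x)\le a-K^{-\alpha}H$.

Start from the bound $v\le H$ on $\Gamma_1$, and repeat this step as long as the bound exceeds $\bar a$. Each step lowers the bound by $K^{-\alpha}H$ and the radius by $2K^3\sqrt H$. Since $v\ge-H$, there are at most $3K^\alpha$ steps, so the radius stays positive. Hence $v(x_0)\le\bar a$. Exchanging the classes and reversing the heights gives the bound for $u$.
\end{proof}

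\subsection{Upper bounds}\label{sec:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $E_H$ be the event that some largest free subset of $\omega\cap\Lay_{r_0}$ has width in $(H/2,H]$. We first bound its probability for the Poisson sample.

Fix a large constant $K\ge K_0\vee K_1$ and a small constant $\theta$. Put $\eta=\theta/\log(1/H)$, and choose $J$ with $K\sqrt H\le\ell_J<2K\sqrt H$. Let $\theta_j=\theta2^{-j/8}$ if $p\le4$, and $\theta_j=\eta$ if $p\ge5$. All the conditions on $H$ and $\eta$ hold once $H\le H_0$, for a constant $H_0$.

We have $E_H\cap G(H,\eta)\subset\Omega$. Suppose that this event occurs and that none of the exceptional events of Corollary \ref{cor:avg}, for $j\le J$, occurs. Then both components of every $H$-profile satisfy
\[
\|\Pi_Jw\|_\infty\le CH\sum_{j\le J}\big(\theta_j+H/\ell_j^2+\eta\big)\le CH(\theta+K^{-2})\le H/4.
\]
The last inequality fixes $\theta$ and $K$, on which $C$ does not depend. By Proposition \ref{prop:max}, $-H/2\le u\le v\le H/2$. This contradicts the definition of $E_H$. Therefore
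\[
\PP(E_H)\le\PP(G(H,\eta)^c)+\sum_{j\le J}\pi_j.
\]

Let $p\le4$ and $nH^3\ge1$. Then
\begin{equation}\label{eq:pij}
\pi_j\le C2^{4j}\exp\big(-cnH^32^{j/2}\big),
\end{equation}
and the right-hand side of \eqref{eq:G} is at most $CH^{-8}\exp(-cnH^3H^{-1/4})$. Hence $\PP(E_H)\le Ce^{-cnH^3}$. If $p\ge5$, then $H^3\ell_j^{m-4}\ge H^{(p+1)/2}$, so
\[
\PP(E_H)\le CH^{-C}\exp\big(-cnH^{(p+1)/2}/\log^{p+2}(1/H)\big).
\]
By (P1), both bounds hold for the i.i.d.\ sample too.

Let $t\le H_0/2$. By Lemmas \ref{lem:consistent} and \ref{lem:local}(i), except with probability $Ce^{-cn}$, every minimizer has error at most $H_0/2$ and defines a largest free subset of $\omega\cap\Lay_{r_0}$ of width at most $H_0/2$. Suppose that none of the events $E_{2^it}$, with $i\ge1$ and $2^it\le H_0$, occurs. Then all these widths are at most $t$. If also $G(t,\theta/\log(1/t))$ occurs, Lemma \ref{lem:local}(ii) shows that all errors are at most $2t$.

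Summing the probabilities proves (i) when $nt^3\ge1$ and $t$ is small. The remaining cases are trivial or follow from Lemma \ref{lem:consistent}. For (ii), take $2t=n^{-2/(p+1)}\log^3n$. The exponents above are then at least $c(\log n)^{(p-1)/2}\ge c\log^2n$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If some minimizer has error at most $H$, then $V_H=V_{r_0}$ by Lemma \ref{lem:local}(i). By (P1), it suffices to prove for the Poisson sample that
\[
\lim_{a\downarrow0}\limsup_{n\to\infty}\PP(V_{ah}=V_{r_0})=0,
\]
both for $h=n^{-2/(p+1)}$ and for $h=n^{-1/3}$.

\emph{The case $h=n^{-2/(p+1)}$.} Choose at least $ch^{-m/2}=cnh$ disjoint sets $\Gamma(x_j,C_3\sqrt h)$, with $C_3$ large. The $j$th box consists of the points with foot in the $j$th set and height in $[0,h]$. Call it successful if it contains exactly one sample point, and this point has class 1 and foot in $\Gamma(x_j,\sqrt h)$. The boxes succeed independently, each with probability at least $c$.

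By Lemma \ref{lem:D}, the point in a successful box conflicts with no point of $\omega\cap O^*$. All these points can be added to $\omega\cap O^*$, so $V_{r_0}\ge cnh$ with probability tending to one. Also $V_{ah}\le\omega(\Lay_{ah})\le Canh$ with probability tending to one. For small $a$ this proves the claim.

\emph{The case $h=n^{-1/3}$.} Let $H=ah$ and $\tau=\theta h$, with $a,\theta\in(0,1]$. On $\Lay_H$ put $T_\tau(x,y,i)=(x,\tau+(1-\Lambda\tau)y,i)$. Heights change by at most $2\tau$, so $D$ changes by at most $C\tau d^2$. If $y-y'\le D$, then $(1-\Lambda\tau)(y-y')\le D-c\Lambda\tau d^2$. So $T_\tau$ maps free sets to free sets when $\Lambda$ is large.

Take the image of a largest free subset of $T_\tau^{-1}\omega$. Add the class-1 points below $T_\tau\Lay_H$ and the class-2 points above it. The result is free, so
\[
V_{r_0}(\omega)\ge V_H(T_\tau^{-1}\omega)+\Sigma(\tau).
\]
Here $\Sigma(\tau)$ is the number of class-1 points with height in $(0,\tau)$ minus the number of such class-2 points.

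The intensities of $T_\tau^{-1}\omega$ and $\omega$ on $\Lay_H$ differ by $O(n\tau)$. The two processes can thus be coupled so that they differ in $O(n\tau H)$ points on average. Combining this with the variance bound in (P3),
\[
\E\big|V_H(T_\tau^{-1}\omega)-V_H(\omega)\big|\le C\big(n\tau H+\sqrt{nH}\big)\le C\sqrt a\,n^{1/3}.
\]

The finite-dimensional laws of $\theta\mapsto n^{-1/3}\Sigma(\theta h)$ converge to those of
\[
\Big(2\int_\Gamma q\Big)^{1/2}\,\mathbb B(\theta)-\frac{\theta^2}2\int_\Gamma\beta,
\]
where $\mathbb B$ is a Brownian motion. This process almost surely takes positive values on $(0,1]$. Given $\zeta>0$, we can therefore choose a finite set $\Theta\subset(0,1]$ and $c_1>0$ such that $\max_{\theta\in\Theta}\Sigma(\theta h)>c_1n^{1/3}$ with probability at least $1-\zeta$ for large $n$. By Markov's inequality,
\[
\limsup_n\PP(V_{ah}=V_{r_0})\le\zeta+C|\Theta|\sqrt a/c_1.
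\]
Let $a\downarrow0$ and then $\zeta\downarrow0$.
\end{proof}

\subsection{CLT for the robustness radius}\label{sec:clt}
In this subsection $p\le4$, $H=n^{-1/3}\log n$ and $\eta=H^{1/20}$. Let $\gamma=1/(40\alpha)$, with $\alpha$ from Lemma \ref{lem:barrier}. For $x_0\in\Gamma$, let $v^+$ be the largest value of $v$, and $u^-$ the smallest value of $u$, over $\Gamma(x_0,H^{2/5})$ and over all $H$-profiles. Then $-H\le u^-\le v^+\le H$.

\begin{proposition}\label{prop:bias}
For the i.i.d.\ sample,
\[
-Cn^{-1/3-\gamma}\le\E u^-\le\E v^+\le Cn^{-1/3-\gamma}.
\]
\end{proposition}

\begin{proof}
Both variables depend only on $\omega\cap\Lay_H$. By (P2), passing to the Poisson sample changes their means by at most $CH^2$. For that sample, $\PP(\Omega^c)\le Ce^{-c\log^3n}$. This follows from \eqref{eq:G}, Lemma \ref{lem:local}(i), and Theorem \ref{thm:upper} applied conditionally on the sample size.

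Take $K=\eta^{-1/\alpha}$, so that $K^{\alpha+4}\sqrt H\le H^{2/5}$. Choose $J$ with $K\sqrt H\le\ell_J<2K\sqrt H$, and $J'<J$ with $\ell_{J'}\asymp H^{1/5}$. Apply Corollary \ref{cor:avg} with $\theta_j=2^{-j/8}$. As in \eqref{eq:pij}, except with probability $Ce^{-c\log^3n}$, every profile satisfies
\[
\|\Pi_Jv-\Pi_{J'}v\|_\infty\le CH\big(H^{1/40}+K^{-2}+\eta\log n\big)\le CK^{-2}H.
\]
The oscillation of $\Pi_{J'}v$ on $\Gamma(x_0,2H^{2/5})$ is at most $CH^{6/5}$. Choose the profile that attains $v^+$. Outside the same event, Proposition \ref{prop:max} gives
\[
v^+\le\Pi_{J'}v(x_0)+CK^{-2}H.
\]
By Lemma \ref{lem:kernel}(ii) and \eqref{eq:keymean} with $\tau=H^2$,
\[
|\E\,\Pi_{J'}v(x_0)|\le C\big(H^{8/5}+\eta H\big)\log n\le CK^{-2}H.
\]
Since $K^{-2}H=H^{1+1/(10\alpha)}\le Cn^{-1/3-\gamma}$, the bound on $\E v^+$ follows. The bound on $\E u^-$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
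By symmetry we take $z_0\in A^*$, so that $z_0=x_0-r^*\nu(x_0)$. Enlarge $W$ to contain $B(z_0,\bar r+3\eps)$, and put $h=n^{-1/3}$. If $\err(A_n)$ is small, then $|\hat r-r^*|\le\err(A_n)$. Theorem \ref{thm:upper} therefore gives
\begin{equation}\label{eq:fourth}
\E|\hat r-r^*|^4\le Ch^4.
\end{equation}

\emph{Bias.} Suppose that $G(H,\eta)$ occurs and that all minimizers have error at most $H$. This fails with probability at most $Ce^{-c\log^3n}$. We claim that, for every minimizer $A$ and $0\le\tau\le h$,
\begin{equation}\label{eq:sandwich}
u^--C\eta H\le\rad(A,z_\tau)-(r^*-\tau)\le v^++C\eta H,\qquad z_\tau=z_0+\tau\nu(x_0).
\end{equation}
The upper bound follows from Lemma \ref{lem:local}(ii) on the normal through $x_0$. For the lower bound, let $z\in W\setminus A$. Then $b(z)\ge-H$ and
\[
|z-z_\tau|\ge b(z)-b(z_\tau)=b(z)+r^*-\tau.
\]
This suffices if $b(z)>H$. Otherwise $z=x+y\nu(x)$ with $|y|\le H$. If $x\in\Gamma(x_0,H^{2/5})$, then $y\ge u^--C\eta H$ by Lemma \ref{lem:local}(ii), which again suffices. For the remaining $x$, \eqref{eq:regular} gives $|z-z_\tau|\ge r^*+cH^{4/5}-2H\ge r^*+H$. This proves \eqref{eq:sandwich}. Taking $\tau=0$ and using Proposition \ref{prop:bias} gives the bias bound.

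\emph{Variance.} The upper bound follows from \eqref{eq:fourth}. For the lower bound, let $\Phi(\omega)$ be the supremum of $\rad(A,z_0)$ over the minimizers for a configuration $\omega$. Fix a large constant $M$, and suppose that all these minimizers have error at most $Mh$. We show that $\Phi(\omega)$ is then a fixed function of $\omega\cap\Lay_{Mh}$.

Let $I$ be a largest free subset of $\omega$, with class-2 part $I_2$. The largest classifier $A$ with $I(A)=I$ is the complement of the $\eps$-balls around $I_2$. Its radius at $z_0$ is $\dist(z_0,I_2)-\eps\le r^*+Mh$. A point of $I_2$ nearest to $z_0$ therefore has $b\le\eps+Mh$, and it lies in $\Lay_{Mh}$ by \eqref{eq:agree}. By Lemma \ref{lem:local}(i), $\Phi(\omega)$ is thus the maximum of $\dist(z_0,I_2)-\eps$ over the largest free subsets $I$ of $\omega\cap\Lay_{Mh}$.

Now let $\omega$ be the i.i.d.\ sample, and let $\omega_\theta$ be its translate by $-\theta h\nu(x_0)$, where $0<\theta\le1$. The minimizers for $\omega_\theta$ are the translates of those for $\omega$. By Theorem \ref{thm:upper} in a slightly larger window, the preceding paragraph applies to both configurations, except with probability $Ce^{-c(M-1)^3}$.

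On $\Lay_{Mh}$, which has mass at most $CMh$, the ratio of the two sampling densities is $1+O(\theta h)$. So the relative entropy between the laws of $\omega\cap\Lay_{Mh}$ and $\omega_\theta\cap\Lay_{Mh}$ is at most $Cn\theta^2h^2\cdot Mh=CM\theta^2$. Choose $M$ large and then $\theta$ small. By Pinsker's inequality, the laws of $\Phi(\omega)$ and $\Phi(\omega_\theta)$ are within total variation distance $\frac12$ for large $n$.

On the other hand, $\E(v^+-u^-)=o(h)$ by Proposition \ref{prop:bias}. So \eqref{eq:sandwich} gives
\[
\Phi(\omega)=\hat r+o_\PP(h),\qquad \Phi(\omega_\theta)=\hat r-\theta h+o_\PP(h).
\]
If $\Var\hat r=o(h^2)$ along a subsequence, the total variation distance would tend to one along it. This contradiction proves \eqref{eq:biasvar}.

\emph{Limit law.} By \eqref{eq:biasvar} and \eqref{eq:fourth}, the standardized radii have bounded fourth moments. Lyapunov's theorem gives $\sqrt k(\hat m-\E\hat r)/\sqrt{\Var\hat r}\overset d\to\mathcal N(0,1)$, and Chebyshev's inequality gives $\hat\sigma^2/\Var\hat r\to1$ in probability. Finally,
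\[
\sqrt k\,|\E\hat r-r^*|/\sqrt{\Var\hat r}\le C\sqrt k\,n^{-\gamma}\to0.\qedhere
\]
\end{proof}

\section{Conclusion and future work}

Under a hard Euclidean budget, the error of the adversarially trained boundary is the larger of two scales, up to a logarithmic factor when $p\ge5$. The collective displacement $n^{-1/3}$ dominates below dimension five, and the local roughness $n^{-2/(p+1)}$ dominates above it. Below dimension five the displacement is asymptotically centered, which permits inference on the population classifier.

Three questions remain. First, we have not identified a limit law for a single trained boundary. For $p\le4$ we expect an infinite-dimensional analogue of Chernoff's distribution, given by a continuum version of the interface model in \cite{DEP}. Second, the correct power of the logarithm for $p\ge5$ is not determined here. Third, the proof uses two classes and a smooth, curved attack set. Junctions between several classes and $\ell^\infty$ attacks would require a different deformation.

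\appendix
\section{The assumption for small budgets}\label{app}

We check that Assumption \ref{ass} holds in the standard non-degenerate setting. The optimality certificate, a transport along normals, follows \cite{GTM}.

\begin{proposition}
Suppose that $\{\rho_1\ge\rho_2\}$ is nonempty and compact, and that $\nabla(\rho_1-\rho_2)\ne0$ on $\Gamma_0=\{\rho_1=\rho_2\}$. Then Assumption \ref{ass} holds for all sufficiently small $\eps$.
\end{proposition}

\begin{proof}
Constants in this proof do not depend on $\eps$.

\emph{A critical surface.} We seek a graph $s$ over $\Gamma_0$ with $q_1^s(\cdot,0)=q_2^s(\cdot,0)$. After taking logarithms, the equation reads
\[
\log(\rho_2/\rho_1)(X_s)+\eps F(x,s,\nabla s,\nabla^2s,\eps)=0.
\]
Here $F$ is smooth, and $F|_{\eps=0}=2\operatorname{tr}S_s+\nu_s\cdot\nabla\log(\rho_1\rho_2)(X_s)$. Let $\beta_0=\partial_\nu\log(\rho_2/\rho_1)>0$, and substitute $s=\eps(w-F(x,0)/\beta_0)$. The equation becomes
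\[
(\beta_0-2\eps\Delta_{\Gamma_0})w=\eps F_1(x,w,\nabla w,\eps)+\eps^2F_2(x,w,\nabla w,\nabla^2w,\eps),
\]
with $F_1$ and $F_2$ smooth.

The operator $-\beta_0^{-1}\Delta_{\Gamma_0}$ is elliptic, and it is self-adjoint and nonnegative on $L^2(\beta_0\,dx)$. By the spectral theorem, $(\beta_0-2\eps\Delta_{\Gamma_0})^{-1}$ maps the Sobolev space $W^{N,2}$ to $W^{N+j,2}$ with norm $O(\eps^{-j/2})$, for $j=0,1,2$. Fix $N>m/2+1$. Applying this inverse to the right-hand side defines a map on the unit ball of $W^{N+2,2}$ whose size and Lipschitz constant are $O(\sqrt\eps)$. Its fixed point gives a solution with $\|s\|_{C^3}=O(\eps)$, which is smooth by elliptic regularity.

Let $\Gamma$ be this surface and $A^*$ the set it bounds. From now on, $b$ and $q_i$ refer to $\Gamma$. Condition (A2) holds with $R$ independent of $\eps$. There is $r>0$, also independent of $\eps$, such that $\partial_y(q_2-q_1)>0$ for $|y|\le r$. In particular $\beta>0$ in \eqref{eq:L}, which gives (A3).

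\emph{Optimality and uniqueness.} Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,r/2]$ and to $0$ on $[r,\infty)$. The map
\[
\Theta(z)=z+2\eps\,\zeta(b(z))\nabla b(z)
\]
is a diffeomorphism from $\{b>-\eps\}$ onto $\{b>\eps\}$. It pushes $\mu_1$ forward to a density strictly smaller than $\rho_2$. For $b(z)\le r/2$, this is the inequality $q_1<q_2$ at positive heights. For $r/2\le b(z)\le r$, the new density is $\rho_1+O(\eps)$, while $\rho_2-\rho_1\ge c$. For $b(z)\ge r$, the map is the identity.

Let $A$ be any classifier. A positive level set of a distance function is null, so almost every point of $U_1(A)$ is at distance greater than $2\eps$ from $U_2(A)$. Hence $\Theta$ maps almost all of $U_1(A)\setminus U_1(A^*)$ into $U_2(A^*)\setminus U_2(A)$. It follows that
\[
\mu_1\big(U_1(A)\setminus U_1(A^*)\big)\le\mu_2\big(U_2(A^*)\setminus U_2(A)\big),
\]
with equality only if both sets are null. The same holds with the classes exchanged. Adding the two inequalities proves (A1).
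\end{proof}

\end{document}
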